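# Composing sub-couplings enables a short proof of the semi-metric property of fused partial Gromov-Wasserstein

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SpaOT framework of Wang et al. rests on the theorem that the fused partial Gromov-Wasserstein (FPGW) cost is a semi-metric, and a metric when its exponent is $q=1$. We give a short, self-contained proof for FPGW as a minimum over sub-couplings, the form that SpaOT optimizes. The setting is compact metric-measure spaces with continuous features and positive structure and penalty weights. The proof composes two partial plans directly and controls the lost mass with one identity, without auxiliary points or a reduction to balanced transport. It also shows that $FPGW^{1/q}$ is a metric for every $1\le q<\infty$. Wang et al. present a second form, with total-variation penalties over all positive measures, as equivalent to the first. We show that the two can differ but agree within a factor of two. The second form is therefore a semi-metric as well, although it can violate the triangle inequality at $q=1$.

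## MAIN

Comparing spatial omics samples calls for a distance that accounts for molecular features, tissue geometry and unequal mass. Wang et al.¹ use the FPGW cost of Bai et al.² for this purpose. Their main theorem (Theorem 1 of ref. 1) says that FPGW with $q$-th power costs is non-negative and symmetric, and vanishes exactly between equivalent spaces. It also gives a relaxed triangle inequality, which becomes the ordinary one when $q=1$.

Earlier proofs of such properties treat either balanced or partial transport. In the balanced case, gluing two couplings gives the triangle inequality for Gromov-Wasserstein (GW)³ and a relaxed version for fused GW⁴. Bauer et al.⁵ showed that a suitable formulation of fused GW is a true metric.

In the partial case, two plans may use different parts of the middle space, so the usual gluing lemma does not apply. Bai et al.⁶ handled this for partial GW without features by adding auxiliary points, in the manner of Caffarelli and McCann⁷, and passing to a balanced problem. This is the simplest earlier proof we know of for a GW problem with this penalty, and recent work⁸ continues to rely on it.

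Here we show that the balanced problem is unnecessary. Applied to two sub-couplings, the classical gluing formula loses some mass. The loss cannot increase the transport costs, and the penalties of the two original plans already pay for it.

## RESULTS

### Overview of the proof

Consider a partial plan $\alpha$ from $X$ to $Y$ and a partial plan $\beta$ from $Y$ to $Z$. Let $\nu$ be the measure on $Y$, and suppose that the plans use fractions $a(y)$ and $b(y)$ of the mass at $y$. Their composition $\gamma$ uses the fraction $a(y)b(y)$. For finite samples it is the matrix product $\gamma=\alpha\,\mathrm{diag}(\nu)^{-1}\beta$. The total masses satisfy

$$|\nu|^2-|\alpha|^2-|\beta|^2+|\gamma|^2=\iint\big(1-a(y)a(y')\big)\big(1-b(y)b(y')\big)\,d\nu(y)\,d\nu(y')\ \ge 0. \tag{1}$$

This says exactly that the penalty of $\gamma$ is at most the sum of the penalties of $\alpha$ and $\beta$. Minkowski's inequality handles the feature and structure terms.

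### Direct composition removes the auxiliary problem

The proof in ref. 6 enlarges the spaces, extends their distances to the auxiliary points, and defines a modified GW problem. It then identifies that problem with the partial one, glues couplings of the enlarged spaces, and separately analyzes terms involving auxiliary points. Equation (1) replaces all the work involving enlarged spaces.

Features require no further idea. The same argument gives the ordinary triangle inequality for $FPGW^{1/q}$, which implies the relaxed inequality for FPGW (**Theorem 1** in Methods).

### The two formulations of FPGW differ

Equation (9) of ref. 1 minimizes over sub-couplings, whereas its Eq. (8) minimizes over all positive measures with total-variation penalties. Proposition 1 of ref. 1 asserts that the values coincide. This fails already on two-point spaces.

The semi-metric claim holds for both forms. The metric claim at $q=1$ holds for Eq. (9) and is false for Eq. (8) (**Theorem 2**). The sub-coupling form is the one for which ref. 2 states the theorem, and the one that the SpaOT solvers optimize.

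## DISCUSSION

Most ingredients of the proof are classical. The composition formula comes from the standard gluing lemma⁹,¹⁰. For a linear transport cost, Piccoli and Rossi¹¹ proved a triangle inequality by retaining the mass that two partial plans share. Chhoa et al.¹² extended gluing to relaxed couplings and obtained an approximate triangle inequality for a different partial GW problem. Our treatment of the zero set is the usual compactness and support argument for GW³,¹³, and the metric conclusion for the $q$-th root parallels ref. 5. The contribution here is the observation that Eq. (1), an inclusion-exclusion identity on pairs of points, makes direct composition sufficient for the quadratic penalty.

The Supplementary Notes of ref. 1 and the full appendix of ref. 2 were not available to us, so our comparison of proof steps is with ref. 6. The main text of ref. 1 also qualifies FPGW as "(mass-normalized)" without giving a formula. We prove the theorem for its displayed Eq. (9), with arbitrary finite masses. The remark in Supplementary Note B also covers unit-mass inputs, a fixed reference mass, and weighting the feature term by the transported mass.

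## METHODS

### Modeling a sample as an mm-space

A metric-measure space (mm-space) $\mathbb X=(X,d_X,\mu,\phi_X)$ consists of a compact metric space $(X,d_X)$, a finite Borel measure $\mu$ with support $X$, and a continuous feature map $\phi_X:X\to\mathbb R^p$. The full-support convention loses nothing, since Eq. (2) below ignores points outside the support. Taking $\phi_X$ to be the inclusion of $X\subset\mathbb R^p$ gives the feature cost $\|x-y\|^q$ of ref. 1. The spaces $\mathbb Y$ and $\mathbb Z$ carry measures $\nu$ and $\xi$.

Throughout, we fix

$$1\le q<\infty,\qquad r\ge1,\qquad \omega_1\ge0,\qquad \omega_2>0,\qquad\lambda>0.$$

We write $\mathbb X\sim\mathbb Y$ if there is a bijective isometry $T:X\to Y$ with $T_\#\mu=\nu$ and, when $\omega_1>0$, with $\phi_Y\circ T=\phi_X$.

### Fused partial Gromov-Wasserstein over sub-couplings

Let $\mathcal M_+$ denote the finite positive Borel measures and $|\gamma|$ the total mass of $\gamma$. Subscripts on a measure denote marginals. The sub-couplings of $\mu$ and $\nu$ form the set

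$$\Gamma_\le(\mu,\nu)=\{\gamma\in\mathcal M_+(X\times Y):\gamma_X\le\mu,\ \gamma_Y\le\nu\}.$$

Define the feature and structure discrepancies

$$c_{XY}(x,y)=\|\phi_X(x)-\phi_Y(y)\|,\qquad \ell_{XY}\big((x,y),(x',y')\big)=|d_X(x,x')^r-d_Y(y,y')^r|.$$

The transport cost and the penalty of a plan are

$$K(\gamma)=\omega_1\int c_{XY}^q\,d\gamma+\omega_2\int\ell_{XY}^q\,d\gamma^{\otimes2},\qquad P(\gamma)=|\mu|^2+|\nu|^2-2|\gamma|^2.$$

Both are always computed using the two spaces that the plan connects. Note that $P\ge0$ on sub-couplings. In this notation, Eq. (9) of ref. 1 reads

$$FPGW(\mathbb X,\mathbb Y)=\inf_{\gamma\in\Gamma_\le(\mu,\nu)}\big[K(\gamma)+\lambda P(\gamma)\big]. \tag{2}$$

**Proposition 1 (Composition of sub-couplings).** Let $\alpha\in\Gamma_\le(\mu,\nu)$ and $\beta\in\Gamma_\le(\nu,\xi)$. There is $\sigma\in\mathcal M_+(X\times Y\times Z)$ such that $\sigma_{XY}\le\alpha$ and $\sigma_{YZ}\le\beta$, and such that $\gamma=\sigma_{XZ}$ lies in $\Gamma_\le(\mu,\xi)$ and satisfies $P(\gamma)\le P(\alpha)+P(\beta)$.

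**Proposition 2 (Attainment).** The infimum in Eq. (2) is attained.

Both propositions are proved in **Supplementary Note A**.

**Theorem 1 (Metric property over sub-couplings).** For mm-spaces and parameters as above, $FPGW^{1/q}$ is a metric on mm-spaces modulo $\sim$. In particular, FPGW is non-negative and symmetric, vanishes exactly when $\mathbb X\sim\mathbb Y$, and satisfies

$$FPGW(\mathbb X,\mathbb Z)\le2^{q-1}\big[FPGW(\mathbb X,\mathbb Y)+FPGW(\mathbb Y,\mathbb Z)\big]. \tag{3}$$

Thus FPGW is a semi-metric, and a metric when $q=1$.

The proof is in **Supplementary Note B**.

### The unconstrained total-variation form

Let $\|\cdot\|_{TV}$ be the total mass of the variation of a signed measure, and put

$$R(\gamma)=\|\mu^{\otimes2}-\gamma_X^{\otimes2}\|_{TV}+\|\nu^{\otimes2}-\gamma_Y^{\otimes2}\|_{TV}.$$

Equation (8) of ref. 1 is the case $r=1$ of

$$FPGW^{TV}(\mathbb X,\mathbb Y)=\inf_{\gamma\in\mathcal M_+(X\times Y)}\big[K(\gamma)+\lambda R(\gamma)\big]. \tag{4}$$

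**Theorem 2 (Comparison of the two forms).** Under the same assumptions:

(a) $FPGW^{TV}\le FPGW\le2\,FPGW^{TV}$. Hence $FPGW^{TV}$ is a semi-metric modulo $\sim$, with constant $2^q$ in the relaxed triangle inequality.

(b) If $q=1$ and $\omega_1>0$, then $FPGW^{TV}$ violates the triangle inequality on some triple of two-point probability spaces. In particular, it differs from FPGW.

The proof is in **Supplementary Note C**. It is not needed for Theorem 1.

## SUPPLEMENTARY NOTES

### A. Composition and attainment

We use two standard facts about compact metric spaces (see ref. 14, Chapter 5).

- **Disintegration.** If $\alpha\in\mathcal M_+(X\times Y)$ and $\alpha_Y\le\nu$, then $\alpha(dx,dy)=A_y(dx)\,\nu(dy)$ for a Borel family of measures $A_y$ of mass at most one. These are the conditional probabilities of $\alpha$ given $y$, multiplied by $d\alpha_Y/d\nu$.
- **Weak compactness.** A sequence of positive measures of bounded mass has a weakly convergent subsequence.

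**Proof of Proposition 1.** Write $\alpha=A_y(dx)\,\nu(dy)$ and $\beta=B_y(dz)\,\nu(dy)$, with $a(y)=|A_y|$ and $b(y)=|B_y|$ in $[0,1]$. Set

$$\sigma(dx,dy,dz)=A_y(dx)\,B_y(dz)\,\nu(dy).$$

Then $\sigma_{XY}=b(y)\,\alpha\le\alpha$ and $\sigma_{YZ}=a(y)\,\beta\le\beta$. Hence $\gamma_X\le\alpha_X\le\mu$ and $\gamma_Z\le\beta_Z\le\xi$.

The masses of $\alpha$, $\beta$ and $\gamma$ are the $\nu$-integrals of $a$, $b$ and $ab$. Expanding the product therefore gives

$$P(\alpha)+P(\beta)-P(\gamma)=2\big(|\nu|^2-|\alpha|^2-|\beta|^2+|\gamma|^2\big)=2\int\big(1-a(y)a(y')\big)\big(1-b(y)b(y')\big)\,d\nu^{\otimes2}\ge0.\qquad\blacksquare$$

**Proof of Proposition 2.** A minimizing sequence has masses at most $|\mu|$, so a subsequence $\gamma_n$ converges weakly to some $\gamma$. Testing the marginals against non-negative continuous functions gives $\gamma\in\Gamma_\le(\mu,\nu)$. By the Stone-Weierstrass theorem, $\gamma_n^{\otimes2}\to\gamma^{\otimes2}$ weakly as well. All integrands are continuous, so $K(\gamma_n)\to K(\gamma)$ and $P(\gamma_n)\to P(\gamma)$. ∎

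### B. Proof of Theorem 1

Finiteness, non-negativity and symmetry are immediate from Eq. (2).

**Triangle inequality.** For a sub-coupling $\gamma$, the number $(K(\gamma)+\lambda P(\gamma))^{1/q}$ is the $q$-norm of the non-negative vector

$$v(\gamma)=\Big(\omega_1^{1/q}\|c\|_{L^q(\gamma)},\ \ \omega_2^{1/q}\|\ell\|_{L^q(\gamma^{\otimes2})},\ \ \lambda^{1/q}P(\gamma)^{1/q}\Big)\in\mathbb R^3.$$

Given $\alpha\in\Gamma_\le(\mu,\nu)$ and $\beta\in\Gamma_\le(\nu,\xi)$, take $\sigma$ and $\gamma$ from Proposition 1. Pointwise, $c_{XZ}\le c_{XY}+c_{YZ}$ and $\ell_{XZ}\le\ell_{XY}+\ell_{YZ}$. Apply Minkowski's inequality in $L^q(\sigma)$ and in $L^q(\sigma^{\otimes2})$, and then use $\sigma_{XY}\le\alpha$ and $\sigma_{YZ}\le\beta$:

$$\|c_{XZ}\|_{L^q(\gamma)}\le\|c_{XY}\|_{L^q(\alpha)}+\|c_{YZ}\|_{L^q(\beta)},$$

$$\|\ell_{XZ}\|_{L^q(\gamma^{\otimes2})}\le\|\ell_{XY}\|_{L^q(\alpha^{\otimes2})}+\|\ell_{YZ}\|_{L^q(\beta^{\otimes2})}.$$

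Proposition 1 also gives $P(\gamma)^{1/q}\le P(\alpha)^{1/q}+P(\beta)^{1/q}$. Thus $v(\gamma)\le v(\alpha)+v(\beta)$ in each coordinate, and

$$FPGW(\mathbb X,\mathbb Z)^{1/q}\le\|v(\gamma)\|_q\le\|v(\alpha)\|_q+\|v(\beta)\|_q.$$

Taking infima over $\alpha$ and $\beta$ proves the triangle inequality for $FPGW^{1/q}$. Equation (3) follows from $(s+t)^q\le2^{q-1}(s^q+t^q)$.

**Zero set.** If $T$ realizes $\mathbb X\sim\mathbb Y$, the plan $(\mathrm{id},T)_\#\mu$ has $K=P=0$.

Conversely, suppose $FPGW(\mathbb X,\mathbb Y)=0$. Proposition 2 gives a sub-coupling $\gamma$ with $K(\gamma)=P(\gamma)=0$. Since $|\gamma|\le\min(|\mu|,|\nu|)$, the equation $P(\gamma)=0$ forces $|\gamma|=|\mu|=|\nu|$. Hence $\gamma_X=\mu$ and $\gamma_Y=\nu$.

Let $S$ be the support of $\gamma$. Its two projections are compact and have full measure, so they are $X$ and $Y$. The continuous function $\ell_{XY}$ vanishes $\gamma^{\otimes2}$-almost everywhere, and hence on $S\times S$. That is,

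$$d_X(x,x')=d_Y(y,y')\qquad\text{for all }(x,y),(x',y')\in S.$$

In particular, $x=x'$ if and only if $y=y'$. So $S$ is the graph of a bijective isometry $T$, and $\nu=\gamma_Y=T_\#\mu$. If $\omega_1>0$, the continuous function $c_{XY}$ also vanishes on $S$, which gives $\phi_Y\circ T=\phi_X$. Thus $\mathbb X\sim\mathbb Y$.

The triangle inequality now shows that $FPGW^{1/q}$ depends only on equivalence classes, and it is a metric on them. ∎

**Remark (Mass normalization).** Theorem 1 allows arbitrary masses and does not require $\omega_1+\omega_2=1$. It therefore covers inputs normalized to unit mass, and division of any term by a fixed reference mass. Integrating $c^q/|\gamma|$ against $\gamma^{\otimes2}$ reproduces Eq. (2).

One may instead integrate $c^q$ itself against $\gamma^{\otimes2}$, so that every term is quadratic in mass. This multiplies the first coordinate of $v(\gamma)$ by $|\gamma|^{1/q}$. The composed plan satisfies $|\gamma|\le\min(|\alpha|,|\beta|)$, so $v(\gamma)\le v(\alpha)+v(\beta)$ still holds. The objective remains weakly continuous and vanishes on the same plans. Theorem 1 therefore holds for this variant too.

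### C. Proof of Theorem 2

**Part (a).** On sub-couplings we have $R=P$, so $FPGW^{TV}\le FPGW$.

For the other bound, let $\mu\wedge\rho$ denote the minimum of two measures on $X$. We claim that

$$Q(\mu,\rho):=|\mu|^2+|\rho|^2-2|\mu\wedge\rho|^2\ \le\ 2\,\|\mu^{\otimes2}-\rho^{\otimes2}\|_{TV}. \tag{5}$$

Partition $X$ into Borel sets $U$ and $V$ with $\mu\ge\rho$ on $U$ and $\mu\le\rho$ on $V$. Write

$$\rho(U)=s,\qquad\mu(U)=s+u,\qquad\mu(V)=t,\qquad\rho(V)=t+w,$$

where $s,t,u,w\ge0$. Put $D=2su+u^2+2tw+w^2$ and $N=\|\mu^{\otimes2}-\rho^{\otimes2}\|_{TV}$. Since $|\mu\wedge\rho|=s+t$, we have $Q=D+2(tu+sw)$. Evaluating $\mu^{\otimes2}-\rho^{\otimes2}$ on the four products of $U$ and $V$ gives $N\ge D+2|tu-sw|$. Hence

$$Q-N\le4\min(tu,sw)\le4\sqrt{su\cdot tw}\le2(su+tw)\le D\le N,$$

which proves Eq. (5).

Now take any $\gamma\in\mathcal M_+(X\times Y)$. Define the $[0,1]$-valued densities and the trimmed plan

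$$a=\frac{d(\mu\wedge\gamma_X)}{d\gamma_X},\qquad b=\frac{d(\nu\wedge\gamma_Y)}{d\gamma_Y},\qquad\tilde\gamma=a(x)b(y)\,\gamma.$$

Then $\tilde\gamma\in\Gamma_\le(\mu,\nu)$ and $K(\tilde\gamma)\le K(\gamma)$. Integrating $(1-a(x)a(x'))(1-b(y)b(y'))\ge0$ against $\gamma^{\otimes2}$ gives

$$|\tilde\gamma|^2\ge|\mu\wedge\gamma_X|^2+|\nu\wedge\gamma_Y|^2-|\gamma|^2.$$

Therefore $P(\tilde\gamma)\le Q(\mu,\gamma_X)+Q(\nu,\gamma_Y)\le2R(\gamma)$, and so $FPGW\le2\,FPGW^{TV}$. Symmetry of Eq. (4) is clear. Its zero set and the constant $2^q$ follow from these two bounds and Theorem 1.

**Part (b).** Let all three spaces be $\{1,2\}$, with the two points at distance one. Assign masses and scalar features as follows, measuring features in units of $\lambda/\omega_1$.

| Space | Masses | Features |
|---|---|---|
| $\mathbb X$ | $(4,1)$ | $(0,14)$ |
| $\mathbb Y$ | $(4,1)$ | $(0,15)$ |
| $\mathbb Z$ | $(1,4)$ | $(1,15)$ |

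Diagonal plans have no structure cost. The plan $\mathrm{diag}(4,1)$ from $\mathbb X$ to $\mathbb Y$ has $K=\lambda$ and $R=0$. The plan $\mathrm{diag}(1,4)$ from $\mathbb Y$ to $\mathbb Z$ has $K=\lambda$ and $R=30$. Hence

$$FPGW^{TV}(\mathbb X,\mathbb Y)+FPGW^{TV}(\mathbb Y,\mathbb Z)\le32\lambda.$$

Let $\gamma=(g_{ij})$ be any non-negative plan from $\mathbb X$ to $\mathbb Z$. Denote its mass by $m$, its row sums by $u_1,u_2$, and its column sums by $w_1,w_2$. Dropping the structure term gives

$$K(\gamma)/\lambda\ge g_{11}+15g_{12}+13g_{21}+g_{22}\ge m+14g_{12}.$$

Both $u_1u_2$ and $w_1w_2$ are at most $m^2/4$, so

$$\begin{aligned}R(\gamma)&=|16-u_1^2|+|1-u_2^2|+2|4-u_1u_2|+|1-w_1^2|+|16-w_2^2|+2|4-w_1w_2|\\&\ge30+(u_2^2-u_1^2)+(w_1^2-w_2^2)+(16-m^2)_+\\&=30+2m(g_{21}-g_{12})+(16-m^2)_+.\end{aligned}$$

If $m\le7$, adding the two bounds gives

$$K(\gamma)/\lambda+R(\gamma)\ge30+m+(16-m^2)_+\ge34,$$

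because $(16-m^2)_+\ge4-m$. If $m>7$, comparing total masses gives $R(\gamma)\ge2(m^2-25)>48$. Thus

$$FPGW^{TV}(\mathbb X,\mathbb Z)\ge34\lambda>32\lambda.$$

Dividing all masses, plans and features by five divides every objective by 25, which gives a violation on probability spaces. FPGW satisfies the triangle inequality by Theorem 1, so the two forms differ. ∎
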